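# The Hardest Adversary: A Sharp Sample Threshold for Adversarially Robust Gaussian Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conditional Gaussian model, the best possible robust error depends on a single number, the Adversarial Signal-to-Noise Ratio (AdvSNR) of Dan, Wei and Ravikumar. We ask which adversary makes *learning* hardest at a given AdvSNR $r$. For known covariance in dimension $d$, we find the limiting minimax risk against the hardest adversary in closed form. It has a sharp threshold at $n=d/r^2$ samples, with constant exactly one. Below the threshold, there is a norm against which no learner beats a coin flip by more than $e^{-\Omega(d)}$. Above it, the plug-in estimator beats a coin flip for every norm and attains the whole minimax curve. The extremal unit ball is the polar of a random spherical code at the capacity of a Gaussian channel, and polytopes with $O(d)$ facets come arbitrarily close to it in risk. For unknown covariance, the threshold is $n=d$ when $r\ge2$, and we locate it within a factor $25/16$ otherwise.

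## 1 Introduction

A classifier that must withstand perturbations of its input can need far more training data than an ordinary one. Schmidt et al. (2018) exhibited this effect for $\ell_\infty$ perturbations of a mixture of two Gaussians, and that model has since become a standard test case.

The population problem in this model is solved. For every norm, the optimal robust error is $\bar\Phi(r/2)$, where $r/2$ is the Mahalanobis distance from the class mean to the perturbation set (Bhagoji et al., 2019). Dan et al. (2020) named $r$ the AdvSNR. They showed that a plug-in estimator has large-sample excess risk of order $e^{-(1/8+o(1))r^2}d/n$. This is also the rate of standard classification at signal-to-noise ratio $r$. One might conclude that the adversary stops mattering once $r$ is fixed.

We test this conclusion with an extremal question:

> Among all problems with AdvSNR $r$, which adversary is hardest to learn against, and what error can be guaranteed against it with $n$ samples?

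For known covariance the question has an exact answer. If $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, the minimax robust error against the hardest adversary converges to

$$
\bar\Phi\Big(\frac r2\,(1-\tau^2)_+\sqrt{1+\tau^2}\Big),\qquad\text{where }\ \tau^3+\tau=\frac{2}{r\sqrt\alpha}. \tag{1}
$$

This equals $1/2$ precisely when $\alpha\le1/r^2$. For example, at $r=10$ and $n=d/100$, standard classification has limiting error $1.3\%$. A robust problem with the same optimal error can have minimax error $50\%$.

### 1.1 Our contributions

- We prove a finite-sample risk bound for the plug-in estimator that holds for every convex adversary and has no unspecified constants (Theorem 3.1).
- We construct an adversary for which a matching bound holds against all learners, including those that output nonlinear classifiers (Theorem 4.1). This gives the curve (1), the threshold $d/r^2$, and the shape of the transition (Corollaries 4.2 and 4.3).
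- We show that products of polytopes of fixed dimension come arbitrarily close to the lower bound (Proposition 4.4).
- For unknown covariance, we determine the threshold for $r\ge2$, and to leading order as $r\to0$ (Theorem D.1). Its exact value for $0<r<2$ remains open.

### 1.2 Other related works

The closest works are Schmidt et al. (2018), Bhagoji et al. (2019) and Dan et al. (2020). We compare with them after the main theorems. Dobriban et al. (2020) study optimal robust classifiers for imbalanced mixtures. Javanmard and Soltanolkotabi (2020) and Taheri et al. (2020) compute the limiting error of particular adversarial training procedures against $\ell_p$ attacks when $n$ is proportional to $d$. Our question instead optimizes over both the learner and the norm.

Choosing a robust linear classifier resembles linear optimization with a noisy objective. For that problem, Yang and Yuan (2026) determine the global minimax regret up to constants, and obtain sharp local results in fixed dimension.

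Our lower bound uses two classical tools: random spherical codes (Shannon, 1959) and soft covering (Wyner, 1975; Han and Verdú, 1993). Random polytopes have served as extremal examples in convex geometry since Gluskin (1981). Discrete priors near capacity also underlie all-or-nothing transitions in estimation (e.g. Niles-Weed and Zadik, 2020).

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^T\Sigma x}$, and $x_+=\max(x,0)$. For a compact convex set $K$, the support function is $h_K(w)=\max_{z\in K}\langle w,z\rangle$. Euclidean projection and distance are $\Pi_K$ and $\operatorname{dist}(\cdot,K)$. The standard normal upper tail is $\bar\Phi$, and
$$\Psi(x):=\bar\Phi(x_+).$$
The uniform probability measure on the unit sphere is $\sigma$. Throughout, $\rho:=r/2$.

We use the bound $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$. We also use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and each one-sided deviation of size $t$ from its mean has probability at most $e^{-t^2/2}$.

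## 2 Preliminaries

**Conditional Gaussian model.** The label $y$ is uniform on $\{\pm1\}$, and $x\mid y\sim\mathcal N(y\mu,\Sigma)$ with $\Sigma\succ0$. The learner receives $n$ independent pairs $(x_i,y_i)$.

**Adversarially robust classification.** An *adversary* is a compact, convex, origin-symmetric set $K\subset\mathbb R^d$, such as a ball of some norm. It is known to the learner. The robust error of $f:\mathbb R^d\to\{\pm1\}$ is
$$R^K_{\mu,\Sigma}(f)=\mathbb P\big(\exists\,\delta\in K:\ f(x+\delta)\ne y\big).$$
Taking $K=\{0\}$ gives standard classification. A constant classifier has robust error $1/2$.

**Adversarial signal-to-noise ratio.** Let $z_\Sigma(\mu)=\arg\min_{z\in K}\|\mu-z\|_{\Sigma^{-1}}$. The AdvSNR is $r=2\|\mu-z_\Sigma(\mu)\|_{\Sigma^{-1}}$.

**Theorem 2.1** (Bhagoji et al., 2019, in the form given by Dan et al., 2020). *For $w\neq0$, the classifier $f_w(x)=\operatorname{sgn}\langle w,x\rangle$ has robust error*
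$$R^K_{\mu,\Sigma}(f_w)=\bar\Phi\big(m(w)/\|w\|_\Sigma\big),\qquad m(w):=\langle w,\mu\rangle-h_K(w).$$
*The minimum robust error over all classifiers is $\bar\Phi(r/2)$. If $r>0$, it is attained by $f_w$ with $w=\Sigma^{-1}(\mu-z_\Sigma(\mu))$.*

**The hardest adversary.** Outside Appendix D, the covariance is known. Whitening maps adversaries to adversaries, so we take $\Sigma=I$ and drop it from the notation. For $r>0$, define
$$\mathcal R_n(K,r)=\inf_{\hat f}\ \sup_{\mu:\ \operatorname{dist}(\mu,K)=r/2}\mathbb E\,R^K_\mu(\hat f),\qquad \mathcal R^*_{n,d}(r)=\sup_K\mathcal R_n(K,r).$$
The infimum is over all jointly measurable, possibly randomized, learners.

Our bounds are expressed through the function
$$M(\rho,s):=\min_{0\le\theta\le\pi/4}\big(\rho\sec\theta-s\sin\theta\big). \tag{2}$$

**Lemma 2.2.** *Let $\rho,s>0$, let $\theta$ be the minimizer in (2), and let $\tau=\tan\theta$.*

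1. *If $s\le2\rho$, then $\tau^3+\tau=s/\rho$, and $\theta$ is also the minimizer over $[0,\pi/2)$. Moreover, $M(\rho,s)=\rho(1-\tau^2)\sqrt{1+\tau^2}\ge\rho-s/2$.*
2. *If $s\ge2\rho$, then $\theta=\pi/4$ and $M(\rho,s)=(2\rho-s)/\sqrt2$.*
3. *In both cases, $s\cot\theta>\rho$.*
4. *$M$ is $\sqrt2$-Lipschitz in $\rho$ and $(1/\sqrt2)$-Lipschitz in $s$.*

The proof is in Appendix A.

## 3 The Plug-in Estimator and Risk Upper Bound

We analyze the known-covariance estimator of Dan et al. (2020).

> **Algorithm 1 (plug-in estimator).**
> **Input:** $K$ and the pairs $(x_i,y_i)_{i=1}^n$.
> **Step 1:** Compute $\hat\mu=\frac1n\sum_iy_ix_i$.
> **Step 2:** Compute $\hat w=\hat\mu-\Pi_K(\hat\mu)$.
> **Output:** $f_{\hat w}$, or a constant classifier if $\hat w=0$.

**Theorem 3.1.** *Let $K$ be any adversary, let $\operatorname{dist}(\mu,K)=\rho$, and put $s=\sqrt{d/n}$. If $0<3t/\sqrt n\le M(\rho,s)$, then with probability at least $1-2e^{-t^2/2}$,*
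$$R^K_\mu(f_{\hat w})\le\bar\Phi\Big(M(\rho,s)-\frac{3t}{\sqrt n}\Big).$$
*Consequently, for all $n,d\ge1$ and $r,t>0$,*
$$\mathcal R^*_{n,d}(r)\le\Psi\Big(M\Big(\frac r2,\sqrt{\frac dn}\Big)-\frac{3t}{\sqrt n}\Big)+2e^{-t^2/2}.$$

The estimator does not use $r$. By Lemma 2.2, the leading term $M(\rho,s)$ is positive exactly when $n>d/r^2$.

**Comparisons to Dan et al. (2020).** For this estimator they prove an excess risk bound $O_P\big(e^{-r^2/8}d/(rn)\big)$. That rate corresponds to the first correction in
$$M(r/2,\sqrt{d/n})=\frac r2-\frac{d}{rn}+O\Big(\frac{d^2}{r^3n^2}\Big).$$
Their proof expands the risk around the optimal classifier and uses consistency of $\hat w$. Theorem 3.1 also applies when $\hat w$ is far from optimal, which is necessary for locating a threshold.

**Proof sketch.** Let $\vartheta$ be the angle between $\hat w$ and the optimal direction. Convexity of $K$ forces $\|\hat w\|$ to be at least about $\rho\sec\vartheta$. The true margin is $\|\hat w\|$ minus the component of the sampling noise along $\hat w$. The noise is almost orthogonal to the optimal direction, so this component is at most about $s\sin\vartheta$. Minimizing over $\vartheta$ gives (2). Details are in Section 6.1.

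## 4 Minimax Lower Bounds

Our main result is that one adversary forces this loss on every learner.

**Theorem 4.1.** *For all $n,d\ge1$ and $r,t>0$, there is an origin-symmetric polytope $K\subset\mathbb R^d$ with nonempty interior such that*
$$\mathcal R_n(K,r)\ge\Psi\Big(M\Big(\frac r2,\sqrt{\frac d{n+1}}\Big)+\frac{6t}{\sqrt{n+1}}\Big)-6e^{-t^2/2}.$$

The polytope depends on $(n,d,r,t)$. It is fixed before the data are drawn and is known to the learner. Together, the two theorems have the following consequences.

**Corollary 4.2** (Exact learning curve). *There is a universal constant $C$ such that, for all $n\ge2$, $d\ge1$ and $r>0$,*
$$\Big|\mathcal R^*_{n,d}(r)-\Psi\big(M(r/2,\sqrt{d/n})\big)\Big|\le C\Big(\sqrt{\frac{\log n}n}+\frac{\sqrt d}{n^{3/2}}\Big).$$
*In particular, the limit (1) holds. If $r\to\infty$, $r^3/d\to0$ and $n=\lceil(1+x/r)\,d/r^2\rceil$ for fixed $x\in\mathbb R$, then $\mathcal R^*_{n,d}(r)\to\Psi(x/\sqrt8)$.*

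**Corollary 4.3** (Sharp threshold). *For every $0<\kappa<1$,*
$$
\begin{aligned}
n+1\le(1-\kappa)\,d/r^2&\quad\Longrightarrow\quad\mathcal R^*_{n,d}(r)\ge\tfrac12-6e^{-\kappa^2d/576},\\
n\ge(1+\kappa)\,d/r^2&\quad\Longrightarrow\quad\mathcal R^*_{n,d}(r)\le\bar\Phi(\kappa r/16)+2e^{-\kappa^2d/4608}.
\end{aligned}
$$

Thus for $1\ll r\ll\sqrt d$, the risk falls from $1/2$ to $0$ at $n=(1+o(1))\,d/r^2$.

The polytope we construct is defined by exponentially many inequalities. The next result shows that linearly many suffice, up to an arbitrarily small loss.

**Proposition 4.4.** *Fix $r,s,\kappa>0$. There are an integer $k$, an origin-symmetric polytope $K_0\subset\mathbb R^k$ with nonempty interior, and a constant $C$ with the following property. If $d=kq$ and $n\le d/s^2$, then the scaled Cartesian power $K=q^{-1/2}K_0^{\,q}$ satisfies*
$$\mathcal R_n(K,r)\ge\bar\Phi\big(M(r/2,s)_++\kappa\big)-C/\sqrt d.$$

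This $K$ has $O(d)$ facets, and projection onto it splits into problems of fixed size. The proof is in Appendix B.

**Comparisons to earlier lower bounds.** Schmidt et al. (2018) consider an $\ell_\infty$ adversary. For a small constant budget, their regime has $r\asymp d^{1/4}$, and they place the sample complexity between the orders $\sqrt d/\log d$ and $\sqrt d$. The scale $d/r^2$ is therefore visible in their example, up to a logarithm. Bhagoji et al. (2019) compute the exact Bayes risk for any given norm under an isotropic Gaussian prior on $\mu$. From these two papers we take the idea of shifting the test point along the posterior mean. Our prior, however, is discrete and is designed together with the norm.

Dan et al. (2020) derive their lower bound from standard classification at the same signal-to-noise ratio. That problem has no threshold (Section 5), so such a comparison cannot give Corollary 4.3.

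**Proof sketch.** We describe the critical case $s=\sqrt{d/(n+1)}=r$. Details are in Section 6.2.

*Step 1: A code defines both the prior and the norm.* Draw about $2^{d/2}$ random unit vectors $u_j$. Let $K=\{z:|\langle z,u_j\rangle|\le r/2\text{ for all }j\}$, and let $\mu$ be a uniformly chosen point among the $ru_j$. Each of these means has AdvSNR exactly $r$.

*Step 2: The code is large enough to be hidden.* Its rate is slightly above the capacity of the channel from $\mu$ to the data. The training sample and the test point therefore look as if $\mu$ were uniform on the whole sphere. Under that prior, the component of $\mu$ along $\hat\mu$ is at most about $r/\sqrt2$. The orthogonal component carries no information about the test label.

*Step 3: The code is small enough to leave the adversary strong.* A typical direction makes an angle of at least about $\pi/4$ with every $\pm u_j$. So $K$ extends to distance about $r/\sqrt2$ along $\hat\mu$, which is just enough to erase the useful component.

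## 5 Comparing Adversarial and Standard Learning Curves

Euclidean balls give a simple benchmark. For radius zero the formula below is classical (see Raudys and Young, 2004). For a general radius it is a fixed-AdvSNR counterpart of the Gaussian-prior formula of Bhagoji et al. (2019).

**Proposition 5.1.** *Fix $r>0$ and $\varepsilon\ge0$, and put $A=\rho+\varepsilon$. Let $K$ be the Euclidean ball of radius $\varepsilon$. If $n,d\to\infty$ with $d/n\to s^2>0$, then*
$$\mathcal R_n(K,r)\to\Psi\Big(\frac{A^2}{\sqrt{A^2+s^2}}-\varepsilon\Big).$$
*Some radius makes this limit equal to $1/2$ if and only if $r^2/s^2\le10\sqrt5-22\approx0.361$.*

The proof is in Appendix C. We draw three conclusions.

**The adversary has a large effect at small sample sizes.** The limiting minimax errors for $r=10$ are as follows.

| $nr^2/d$ | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|
| No adversary | 4.8% | 1.3% | 0.5% | 0.2% |
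| Hardest adversary | 50% | 50% | 10.3% | 2.4% |

For fixed $a>0$ and large $r$, the standard curve reaches error $\bar\Phi(a)$ at $n/d\sim16a^2/r^4$. The hardest adversary requires $n/d\sim1/r^2$.

**A first-order analysis cannot detect this effect.** Put $\nu=4d/(nr^2)$. As $\nu\to0$, the two margins are
$$
\begin{aligned}
\rho^2/\sqrt{\rho^2+s^2}&=\rho\big(1-\tfrac12\nu+\tfrac38\nu^2-\tfrac5{16}\nu^3+O(\nu^4)\big),\\
M(\rho,s)&=\rho\big(1-\tfrac12\nu+\tfrac38\nu^2-\tfrac{13}{16}\nu^3+O(\nu^4)\big).
\end{aligned}
$$
The second line uses $\tau^2=\nu-2\nu^2+7\nu^3+O(\nu^4)$. The curves first differ at order $(d/n)^3$.

**Euclidean balls are not extremal.** They force chance-level error only up to about $0.361\,d/r^2$ samples. As $\varepsilon\to\infty$, their limiting risk even tends to the oracle value $\bar\Phi(r/2)$.

## 6 Proofs and further details

### 6.1 Proof of Theorem 3.1

Let $z=\Pi_K(\mu)$, $u=(\mu-z)/\rho$, $\hat z=\Pi_K(\hat\mu)$, $\xi=\hat\mu-\mu$ and $a=\langle\xi,u\rangle$. Put $b=t/\sqrt n$. Since $M(\rho,s)\le\rho$, the hypothesis gives $b\le\rho/3$. As $\xi\sim\mathcal N(0,I/n)$, the event
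$$a\ge-b,\qquad\|\xi\|\le s+b$$
has probability at least $1-2e^{-t^2/2}$. We work on this event.

The point $z$ maximizes $\langle u,\cdot\rangle$ over $K$. Hence
$$\langle u,\hat w\rangle=\rho+a+\langle u,z-\hat z\rangle\ge\rho+a. \tag{3}$$
So $\hat w\ne0$, and $e=\hat w/\|\hat w\|$ makes an angle $\vartheta<\pi/2$ with $u$.

Likewise, $\hat z$ maximizes $\langle e,\cdot\rangle$ over $K$. Therefore
$$
\begin{aligned}
m(e)=\langle e,\mu-\hat z\rangle&=\|\hat w\|-\langle e,\xi\rangle\\
&\ge(\rho+a)\sec\vartheta-a\cos\vartheta-\|\xi\|\sin\vartheta\\
&\ge(\rho-b)\sec\vartheta-(s+b)\sin\vartheta.
\end{aligned}
$$
The last step uses $0\le\sec\vartheta-\cos\vartheta\le\sec\vartheta$.

Lemma 2.2(4) gives $M(\rho-b,s+b)>M(\rho,s)-3b\ge0$. By part 2 of that lemma, $s+b<2(\rho-b)$. Part 1 then gives
$$m(e)\ge M(\rho-b,s+b)\ge M(\rho,s)-3b.$$
The first claim follows from Theorem 2.1. For the second, take expectations if $3b\le M(\rho,s)$, and use a constant classifier otherwise. ∎

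### 6.2 Proof of Theorem 4.1

We first give the construction for general $\rho,s>0$ and $1\le t<\sqrt d/4$. Put
$$\eta=t/\sqrt d<\tfrac14,\qquad p=e^{-t^2/2}.$$
Let $\theta$ be the minimizer in (2). Define angles $0<\psi<\phi<\theta$ by
$$\sin\phi=(1-3\eta)\sin\theta,\qquad\sin\psi=(1-4\eta)\sin\theta.$$
Let $\operatorname{cap}(\phi)$ be the $\sigma$-measure of a spherical cap of angular radius $\phi$. Set
$$A=s\cot\theta,\qquad\varepsilon=A-\rho,\qquad\lambda=\varepsilon\sec\psi,\qquad N=\Big\lceil\frac1{p^2\operatorname{cap}(\phi)}\Big\rceil.$$
By Lemma 2.2(3), $\varepsilon>0$. Draw the code $u_1,\dots,u_N$ independently from $\sigma$, and let
$$K=\{z:\ |\langle z,u_j\rangle|\le\varepsilon\text{ for }j=1,\dots,N\}. \tag{4}$$

**Lemma 6.1** (Geometry of the adversary).

1. *Almost surely $K$ is a polytope with nonempty interior, and $\operatorname{dist}(Au_j,K)=\rho$ for every $j$.*
2. *For each fixed unit vector $e$, $\mathbb P(\lambda e\notin K)\le2p$.*
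3. *$(A\cos\phi-\lambda)_+\le\big(M(\rho,s)+6\eta s\big)_+$.*

*Proof.* For $0<\omega\le\pi/2$, the ratio $\operatorname{cap}(\omega)/\sin^{d-1}\omega$ is proportional to
$$\int_0^1v^{d-2}(1-v^2\sin^2\omega)^{-1/2}\,dv.$$
It is therefore nondecreasing in $\omega$.

(1) Comparing with $\omega=\pi/2$ gives $\operatorname{cap}(\phi)\le2^{-(d+1)/2}$, so $N\ge d$. The code thus spans $\mathbb R^d$ almost surely, and $K$ is bounded. The set $K$ contains the Euclidean ball of radius $\varepsilon$ and lies in the halfspace $\langle z,u_j\rangle\le\varepsilon$. Its nearest point to $Au_j$ is therefore $\varepsilon u_j$.

(2) If $\lambda e\notin K$, then some $u_j$ lies within angle $\psi$ of $e$ or $-e$. We have $N\operatorname{cap}(\phi)\le\frac32p^{-2}$ and $\sin\psi\le(1-\eta)\sin\phi$. Also $\eta(d-1)\ge t^2/(2\eta)\ge2t^2$. A union bound gives
$$\mathbb P(\lambda e\notin K)\le2N\operatorname{cap}(\psi)\le3p^{-2}(1-\eta)^{d-1}\le3e^{-t^2}\le2p,$$
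where the last step uses $t\ge1$.

(3) Since $\psi<\phi$,
$$A\cos\phi-\lambda\le A\cos\psi-(A-\rho)\sec\psi=(\rho-A\sin^2\psi)\sec\psi.$$
Now $\sec\psi\le\sec\theta$ and $\sin^2\psi\ge(1-8\eta)\sin^2\theta$. The positive part of the right side is therefore at most
$$\big(\rho-(1-8\eta)A\sin^2\theta\big)_+\sec\theta=\big(M(\rho,s)+8\eta s\sin\theta\big)_+.$$
Finally, $8\sin\theta\le4\sqrt2<6$. ∎

**Lemma 6.2** (Angle between signal and observation). *Let $u$ be a unit vector, $0\le b\le\sqrt d\cot\theta$, and $Y\sim\mathcal N(bu,I_d)$. Then*
$$\mathbb P\big(|\langle u,Y\rangle|>\|Y\|\cos\phi\big)\le2p.$$

*Proof.* Let $Y_\perp$ be the component of $Y$ orthogonal to $u$. Its norm has second moment $d-1$ and variance at most 1. Hence $\mathbb E\|Y_\perp\|\ge\sqrt{d-2}\ge\sqrt d-t$. Outside an event of probability $2p$, we therefore have
$$|\langle u,Y\rangle|\le b+t,\qquad\|Y_\perp\|\ge\sqrt d-2t.$$
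Since $\cot\theta\ge1$, the angle $\omega$ between $u$ and $Y$ then satisfies
$$|\cot\omega|\le\frac{1+\eta}{1-2\eta}\cot\theta\le\frac{\cot\theta}{1-3\eta}.$$
The identity $1+\cot^2=\sin^{-2}$ gives $\sin\omega\ge(1-3\eta)\sin\theta=\sin\phi$. ∎

Next let
$$P_u=\mathcal N\big(Au,\tfrac{s^2}{d}I\big),\qquad Q=\int P_u\,d\sigma(u),\qquad L_u=\frac{dP_u}{dQ}.$$
The following lemma is proved by the usual truncation argument for soft covering (see Cuff, 2013). We truncate at an angle, so that the required code size is expressed by the same cap measure as in Lemma 6.1.

**Lemma 6.3** (Soft covering). *For every measurable scalar or vector function $\chi$ on the sphere with $\|\chi\|\le1$,*
$$\mathbb E_{\rm code}\,\mathbb E_Q\Big\|\frac1N\sum_j\chi(u_j)L_{u_j}-\int\chi(u)L_u\,d\sigma(u)\Big\|\le5p.$$

*Proof.* Fix $Y\ne0$. As a function of $u$, $L_u(Y)$ is a probability density with respect to $\sigma$, and it increases with $\langle u,Y\rangle$. If $\angle(u,Y)\ge\phi$, then $L_v(Y)\ge L_u(Y)$ for every $v$ within angle $\phi$ of $Y$. Integrating over that cap gives $L_u(Y)\le1/\operatorname{cap}(\phi)$.

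Write $L_u=L'_u+L''_u$, where $L'_u=L_u\mathbf 1\{\angle(u,Y)\ge\phi\}$. The codewords are independent. By Cauchy–Schwarz, the contribution of $L'$ for each $Y$ is at most
$$\Big(\frac1N\int(L'_u)^2\,d\sigma\Big)^{1/2}\le\big(N\operatorname{cap}(\phi)\big)^{-1/2}\le p.$$
By the triangle inequality, the contribution of $L''$ is at most
$$2\,\mathbb E_Q\int L''_u\,d\sigma=2\int P_u\big(\angle(u,Y)<\phi\big)\,d\sigma(u)\le4p.$$
The last step is Lemma 6.2 applied to $\sqrt d\,Y/s$. ∎

The last lemma concerns the uniform prior and an adversary confined to a segment chosen from the training data.

**Lemma 6.4** (Attack along the sample mean). *Let $A>0$ and $\lambda\ge0$ be arbitrary, and let $\mu=AU$ with $U\sim\sigma$. Put $e=\hat\mu/\|\hat\mu\|$ and $S=[-\lambda e,\lambda e]$. Then every learner satisfies*
$$\mathbb E\,R^S_\mu(\hat f)\ge\mathbb E\,\Psi\big(|\langle\mu,e\rangle|-\lambda\big).$$

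*Proof.* Write $\mu=ce+\mu_\perp$ with $c=\langle\mu,e\rangle$. Condition on the training sample, the learner's randomness and $c$. The posterior density of $U$ given the sample is proportional to $\exp(nA\langle U,\hat\mu\rangle)$. So the conditional law of $\mu_\perp$ is symmetric.

Let $\bar c$ be the point of $[-\lambda,\lambda]$ nearest to $c$. Write the test point as $y(\mu+g)$ with $g\sim\mathcal N(0,I)$, and add the perturbation $-y\bar ce\in S$. The result is
$$y\big((c-\bar c)e+\mu_\perp+g\big).$$
Given $y$, its components along $e$ and orthogonal to $e$ are independent. The first is $\mathcal N(y(c-\bar c),1)$. The law of the second does not depend on $y$, by symmetry. Every rule for predicting $y$ therefore errs with conditional probability at least $\bar\Phi(|c-\bar c|)=\Psi(|c|-\lambda)$. ∎

*Proof of Theorem 4.1.* Let $s=\sqrt{d/(n+1)}$. If $t<1$, the claimed bound is negative. If $t\ge\sqrt d/4$, the argument of $\Psi$ is at least $(\rho-s)+\frac32s\ge\rho$, so Theorem 2.1 gives the claim for any polytope. We may thus assume $1\le t<\sqrt d/4$ and use the construction (4).

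By Lemma 6.1 and Lemma 6.3 with $\chi=1$, there is a code that satisfies Lemma 6.1(1) and
$$\operatorname{TV}\Big(\frac1N\sum_jP_{u_j},\,Q\Big)+\sigma\{e:\lambda e\notin K\}\le\tfrac52p+2p. \tag{5}$$
Fix this code, and then fix any learner $\hat f$, which may depend on it.

Let $(x_0,y_0)$ be the test pair. Consider the joint law of all $n+1$ pairs and the learner's randomness. Call it $\mathbb P_{\rm c}$ when $\mu=Au_J$ with $J$ uniform on $\{1,\dots,N\}$, and $\mathbb P_\sigma$ when $\mu=AU$ with $U\sim\sigma$.

The statistic $\frac1{n+1}\sum_{i=0}^ny_ix_i$ is sufficient for $\mu$, and it has law $P_u$ when $\mu=Au$. Hence $\operatorname{TV}(\mathbb P_{\rm c},\mathbb P_\sigma)$ equals the first term of (5). Under $\mathbb P_\sigma$, the direction $e=\hat\mu/\|\hat\mu\|$ is uniform. Hence $\mathbb P_\sigma(\lambda e\notin K)$ equals the second term.

Define the event
$$E=\{\exists\,\delta\in[-\lambda e,\lambda e]:\ \hat f(x_0+\delta)\ne y_0\}.$$
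It depends only on the $n+1$ pairs and the learner's randomness. On $E\cap\{\lambda e\in K\}$, the learner makes a $K$-robust error. Every $Au_j$ has AdvSNR $r$, so
$$\sup_{\operatorname{dist}(\mu,K)=\rho}\mathbb E\,R^K_\mu(\hat f)\ \ge\ \mathbb P_{\rm c}\big(E\cap\{\lambda e\in K\}\big)\ \ge\ \mathbb P_\sigma(E)-\tfrac92p.$$

Since $A\sqrt n\le\sqrt d\cot\theta$, Lemma 6.2 applies to $\sqrt n\,\hat\mu$. It shows that $|\langle\mu,e\rangle|\le A\cos\phi$ with probability at least $1-2p$. Lemma 6.4, Lemma 6.1(3) and the bound $\Psi\le\frac12$ now give
$$\mathbb P_\sigma(E)\ge(1-2p)\,\Psi(A\cos\phi-\lambda)\ge\Psi\big(M(\rho,s)+6\eta s\big)-p.$$
As $\eta s=t/\sqrt{n+1}$, the theorem follows. ∎

### 6.3 Proofs of the corollaries

*Proof of Corollary 4.2.* Take $t=\sqrt{\log n}$ in Theorems 3.1 and 4.1. The functions $\Psi$ and $M$ are Lipschitz, and
$$\sqrt{d/n}-\sqrt{d/(n+1)}\le\frac{\sqrt d}{2n^{3/2}}.$$
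This gives the error bound, and (1) follows from Lemma 2.2.

In the last regime of the corollary, the error bound tends to zero. With $s=\sqrt{d/n}$ we have $r-s\to x/2$ and $\tau\to1$. If $s\ge r$, then $M=(r-s)/\sqrt2$. If $s<r$, then
$$\frac{M}{r-s}=\frac{(1+\tau)\sqrt{1+\tau^2}}{2+\tau+\tau^2}\to\frac1{\sqrt2}.$$
In both cases $M\to x/\sqrt8$. ∎

*Proof of Corollary 4.3.* For the first implication, put $s=\sqrt{d/(n+1)}$. Then $r\le(1-\kappa/2)s$, so $M\le-\kappa s/(2\sqrt2)$. Apply Theorem 4.1 with $t=\kappa\sqrt d/(12\sqrt2)$, which makes the argument of $\Psi$ nonpositive.

For the second, put $s=\sqrt{d/n}$. Then $s\le(1-\kappa/4)r$, so $M\ge(r-s)/2\ge\kappa r/8$. Apply Theorem 3.1 with $t=\kappa\sqrt d/48$, for which $3t/\sqrt n\le\kappa r/16$. ∎

## A Proof of Lemma 2.2

The derivative of $\rho\sec\theta-s\sin\theta$ is
$$\cos\theta\,\big(\rho(\tan\theta+\tan^3\theta)-s\big).$$
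It changes sign once on $(0,\pi/2)$, from negative to positive. The zero lies in $(0,\pi/4]$ exactly when $s\le2\rho$. Substitution gives the formulas in parts 1 and 2.

As a minimum of affine functions, $M$ is concave in $s$. Its values at $s=0$ and $s=2\rho$ are $\rho$ and $0$, which gives the inequality in part 1.

For part 3, $s\cot\theta$ equals $\rho(1+\tau^2)$ in the first case and $s\ge2\rho$ in the second. Part 4 holds because $\sec\theta\le\sqrt2$ and $\sin\theta\le1/\sqrt2$ on $[0,\pi/4]$. ∎

## B Proof of Proposition 4.4

Write $M=M(\rho,s)$.

**Step 1: One block.** Run the construction of Section 6.2 in dimension $k>256$ with $t=k^{1/4}$, and call the polytope $K_0$. The amplitude $A$ does not depend on $k$, while $\eta,p\to0$ as $k\to\infty$.

Let $J$ be uniform and $Y\sim P_{u_J}$. Then $Y$ has density $\ell=\frac1N\sum_jL_{u_j}$ with respect to $Q$. The posterior means of the direction under the code prior and under the uniform prior are
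$$\bar u_{\rm c}=\frac1{N\ell}\sum_ju_jL_{u_j},\qquad\bar u=\int uL_u\,d\sigma(u).$$
On the unit ball, $D(v)=\operatorname{dist}(Av,K_0)^2$ is bounded by $A^2$ and is $2A^2$-Lipschitz. Therefore
$$\ell\,D(\bar u_{\rm c})\le D(\bar u)+3A^2|\ell-1|+2A^2\|\ell\bar u_{\rm c}-\bar u\|.$$
By Lemma 6.3 with $\chi=1$ and $\chi(u)=u$, the last two terms together have $\mathbb E_{\rm code}\mathbb E_Q$-expectation at most $25A^2p$.

Let $e=Y/\|Y\|$. By symmetry $\bar u=\mathbb E[\langle U,e\rangle\mid Y]\,e$, where the expectation is under the uniform prior. If $\lambda e\in K_0$, Jensen's inequality gives
$$D(\bar u)\le\mathbb E\big[(A|\langle U,e\rangle|-\lambda)_+^2\mid Y\big].$$
Lemmas 6.1 and 6.2 then give $\mathbb E_{\rm code}\mathbb E_QD(\bar u)\le(M+6\eta s)_+^2+4A^2p$. For $k$ large, we can therefore fix a code that satisfies Lemma 6.1(1) and
$$\mathbb E\operatorname{dist}\big(A\bar u_{\rm c}(Y),K_0\big)^2\le(M_++\kappa)^2,\qquad Y\sim P_{u_J}. \tag{6}$$

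**Step 2: The product prior.** Let $\mu=q^{-1/2}A(u_{J_1},\dots,u_{J_q})$ with independent uniform indices. Squared distances add over blocks, so $\operatorname{dist}(\mu,K)=\rho$.

Give the learner $W\sim\mathcal N(\mu,\frac{s^2}dI)$. This can only help it. Indeed, $s^2/d\le1/n$, so it can simulate $\hat\mu$ by adding noise, and then the full sample by sufficiency.

The blocks of $\sqrt q\,W$ are independent copies of $Y$. By (6), the posterior mean $\bar\mu=\mathbb E[\mu\mid W]$ satisfies
$$\mathbb E\operatorname{dist}(\bar\mu,K)^2\le(M_++\kappa)^2.$$

**Step 3: The test point.** Given $W$, let $\Delta,\Delta'$ be independent copies of $\mu-\bar\mu$. Their blocks are independent, centered, and of norm at most $2A/\sqrt q$. Let $\pi_W$ be the conditional law of $y_0x_0$. The second-moment identity for Gaussian mixtures (Ingster and Suslina, 2003) and Hoeffding's lemma give
$$1+\chi^2\big(\pi_W\,\|\,\mathcal N(\bar\mu,I)\big)=\mathbb E\,e^{\langle\Delta,\Delta'\rangle}=\prod_{i=1}^q\mathbb E\,e^{\langle\Delta_i,\Delta'_i\rangle}\le e^{8A^4/q}.$$
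The two laws are thus within $C/\sqrt d$ in total variation, where $C$ depends only on $A$ and $k$. The label $y_0$ is independent of $(W,y_0x_0)$. By Theorem 2.1, any classifier built from $W$ has posterior robust error at least
$$\bar\Phi\big(\operatorname{dist}(\bar\mu,K)\big)-C/\sqrt d.$$
Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$, Jensen's inequality and Step 2 finish the proof. ∎

## C Proof of Proposition 5.1

The admissible means form the sphere of radius $A$. With $e=\hat\mu/\|\hat\mu\|$, the law of $\langle\mu,e\rangle$ is the same for all of them. It converges in probability to $A^2/\sqrt{A^2+s^2}$. For the upper bound, use $f_{\hat\mu}$ if this limit exceeds $\varepsilon$, and a constant classifier otherwise. The lower bound is Lemma 6.4 with $\lambda=\varepsilon$.

Put $x=A/\sqrt{A^2+s^2}$. The limiting risk is $1/2$ exactly when
$$\rho\le A(1-x)=s\Big(\frac{x^2(1-x)}{1+x}\Big)^{1/2}.$$
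Any $A>0$ satisfying this inequality exceeds $\rho$, so it corresponds to a valid radius. The fraction is maximized over $(0,1)$ at $x=(\sqrt5-1)/2$, where it equals $(5\sqrt5-11)/2$. Substituting $r=2\rho$ gives the claim. ∎

## D Analysis when $\Sigma$ is unknown

Let $\mathcal R^{\rm unk}_n(K,r)$ be the minimax risk over all pairs $(\mu,\Sigma)$ with AdvSNR $r$. This is the main parameter class of Dan et al. (2020). Their estimator for it is
$$\hat\Sigma=\frac1n\sum_ix_ix_i^T-\hat\mu\hat\mu^T,\qquad\hat w=\hat\Sigma^{-1}\big(\hat\mu-z_{\hat\Sigma}(\hat\mu)\big).$$
Define
$$\alpha_-(r)=\max(1,r^{-2}),\qquad\alpha_+(r)=\begin{cases}(1/r+r/4)^2,&r<2,\\1,&r\ge2.\end{cases}$$

**Theorem D.1.** *Fix $r>0$, and let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.*

1. *If $\alpha<\alpha_-(r)$, then $\sup_K\mathcal R_n^{\rm unk}(K,r)\to1/2$.*
2. *If $\alpha>\alpha_+(r)$, then $f_{\hat w}$ has expected robust error at most $\bar\Phi(M_{\rm u})+o(1)$, uniformly over all $(K,\mu,\Sigma)$ with AdvSNR $r$, where*
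$$M_{\rm u}=\inf_{v\ge\rho}\Big\{v-\sqrt{(1+v^2)(1-\rho^2/v^2)/\alpha}\Big\}\ \ge\ \rho\Big(1-\sqrt{\alpha_+(r)/\alpha}\Big)>0.$$

The ratio $\alpha_+/\alpha_-$ equals 1 for $r\ge2$, tends to 1 as $r\to0$, and never exceeds $25/16$.

*Proof of part 1.* If $\alpha<r^{-2}$, use Corollary 4.3. For $\alpha<1$, it suffices to show that $\mathcal R^{\rm unk}_n(\{0\},r)=1/2$ whenever $n\le d-2$.

For $\beta\in\mathbb R^{d-1}$, let
$$yx=\big(\rho+\langle\beta,X\rangle+Z,\ X\big),$$
where $X\in\mathbb R^{d-1}$ and $Z\in\mathbb R$ are independent standard Gaussians. The mean is $\rho e_1$ and $(\Sigma^{-1})_{11}=1$, so the signal-to-noise ratio is $r$. Use the prior $\beta\sim\mathcal N(0,L^2I)$.

Consider the vectors $x_0,y_1x_1,\dots,y_nx_n$. Their last $d-1$ coordinates form an $(n+1)\times(d-1)$ standard Gaussian matrix $\mathbf X$, independent of $y_0$. Given $\mathbf X$ and $y_0$, their first coordinates have law
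$$\mathcal N\big(\rho\,(y_0,1,\dots,1),\ I+L^2\mathbf X\mathbf X^T\big).$$
The matrix $\mathbf X\mathbf X^T$ is almost surely invertible. So the total variation distance between the cases $y_0=\pm1$ tends to zero as $L\to\infty$. By dominated convergence, the Bayes risk tends to $1/2$. ∎

Part 2 uses a special case of the convex Gaussian min-max theorem, which extends Gordon's comparison inequality.

**Theorem D.2** (Thrampoulidis et al., 2015). *Let $G\in\mathbb R^{(n-1)\times d}$, $g\in\mathbb R^{n-1}$ and $g'\in\mathbb R^d$ have independent standard normal entries. For compact $\mathcal S\subset\mathbb R^d$, continuous $F$ and $\beta>0$, set*
$$X(\mathcal S)=\max_{e\in\mathcal S}\{F(e)-\beta\|Ge\|\},\qquad X'(\mathcal S)=\max_{e\in\mathcal S}\big\{F(e)-\beta\big(\|g\|\|e\|-\langle g',e\rangle\big)_+\big\}.$$
*Then $\mathbb P(X>c)\le2\,\mathbb P(X'\ge c)$ for every $c$. If $\mathcal S$ is convex and $F$ is concave, then also $\mathbb P(X<c)\le2\,\mathbb P(X'\le c)$.*

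*Proof of part 2.* The maximum of $(1+x)(1-\rho^2x)$ over $x\ge0$ is $\alpha_+(r)$. Taking $x=v^{-2}$ gives the stated lower bound on $M_{\rm u}$.

Consider an arbitrary sequence of instances. The estimator is equivariant under invertible linear maps applied to both the data and $K$, so we may assume $\Sigma=I$. Then $\hat\Sigma$ has the law of $G^TG/n$ and is independent of $\xi=\hat\mu-\mu$. Since $\alpha>1$, it is almost surely invertible for large $n$. Fix $\delta>0$. It suffices to show that, with probability tending to one, $\hat w\neq0$ and $\hat e=\hat w/\|\hat w\|$ satisfies $m(\hat e)>M_{\rm u}-\delta$.

**Step 1: An auxiliary problem.** Fix $0<\kappa<\rho/4$. For $Z\sim\mathcal N(0,I_d)$ and $b\ge0$, let
$$H(b)=\mathbb E\operatorname{dist}\big(\mu+\sqrt{(1+b^2)/n}\,Z,\ K\big).$$
This function is continuous. Convexity and the Lipschitz property of the distance give
$$\rho\le H(b)\le\rho+(1+b)\sqrt{d/n}.$$
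For large $n$ there is therefore some $b>0$ with $H(b)=b+2\kappa=:v$. It satisfies $v\ge\rho$ and $b\le T$, where $T$ depends only on $r$ and $\alpha$.

Apply Theorem D.2 conditionally on $\xi$, with $F(e)=m(e)+\langle\xi,e\rangle$ and $\beta=b/\sqrt n$. With probability tending to one, $\|g\|\ge\|g'\|$. On this event,
$$X'(\mathcal S)=\max_{e\in\mathcal S}\{m(e)+\langle\zeta,e\rangle-b\omega\|e\|\},$$
where
$$\zeta=\xi+\frac{bg'}{\sqrt n}\sim\mathcal N\Big(0,\frac{1+b^2}nI\Big),\qquad\omega=\frac{\|g\|}{\sqrt n}=1+o_P(1).$$

By concentration, $D:=\operatorname{dist}(\mu+\zeta,K)=v+o_P(1)$. Let $\bar e$ be the unit vector along $\mu+\zeta-\Pi_K(\mu+\zeta)$. For every $e$,
$$m(e)+\langle\zeta,e\rangle\le D\langle e,\bar e\rangle,\qquad\text{with equality at }e=\bar e. \tag{7}$$

**Step 2: The estimator has a positive objective value.** For the unit ball $\mathcal B$, (7) gives $X'(\mathcal B)\ge D-b\omega=2\kappa+o_P(1)$. The convex case of Theorem D.2 shows that $X(\mathcal B)\ge\kappa$ with probability tending to one. Then some $e$ has $F(e)/\|e\|_{\hat\Sigma}>b$, so $\hat\mu\notin K$ and $\hat w\ne0$. By Theorem 2.1 applied to $(\hat\mu,\hat\Sigma)$, the vector $\hat e$ maximizes this ratio. Hence
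$$F(\hat e)-b\|\hat e\|_{\hat\Sigma}>0. \tag{8}$$

**Step 3: Directions with a small margin do not.** Let $u=(\mu-\Pi_K\mu)/\rho$. Then $\langle\zeta,u\rangle=o_P(1)$. Inequality (3), with $\zeta$ in place of $\xi$, gives $\langle\bar e,u\rangle\ge\rho/v-o_P(1)$. Also $\|\zeta\|^2\le(1+v^2)/\alpha+o_P(1)$. Therefore
$$\langle\zeta,\bar e\rangle\le\sqrt{(1+v^2)(1-\rho^2/v^2)/\alpha}+o_P(1)\le v-M_{\rm u}+o_P(1).$$

Suppose a unit vector $e$ satisfies $m(e)+\langle\zeta,e\rangle\ge b\omega$. By (7),
$$\|e-\bar e\|^2\le2(1-b\omega/D)\le4\kappa/\rho+o_P(1).$$
Uniformly over such $e$, we get
$$
\begin{aligned}
m(e)&\ge b\omega-\langle\zeta,\bar e\rangle-\|\zeta\|\,\|e-\bar e\|\\
&\ge M_{\rm u}-2\kappa-2(1+T)\sqrt{\kappa/\rho}-o_P(1).
\end{aligned}
$$
Choose $\kappa$ so that $2\kappa+2(1+T)\sqrt{\kappa/\rho}<\delta$, and let
$$\mathcal S=\{e:\|e\|=1,\ m(e)\le M_{\rm u}-\delta\}.$$
Then $\mathbb P(X'(\mathcal S)\ge0)\to0$, where an empty maximum is $-\infty$. Theorem D.2 gives $\mathbb P(X(\mathcal S)>0)\to0$. Together with (8), this shows that $\hat e\notin\mathcal S$ with probability tending to one. ∎
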